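# Efficient Random Effects Estimation of Quantile Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing minimum distance estimators of quantile panel data models share a property with least squares: when groups are large, random effects is no more precise than fixed effects. We show that this is a property of the estimators and not of the model. We derive the semiparametric efficiency bounds of both models for any finite set of quantiles and any degree of group heterogeneity. Under a rank condition, the bounds merge if and only if the group size times the smallest eigenvalue of the covariance matrix of the group effects across quantiles diverges. They therefore stay apart for location, location-scale and factor-type effects once there are more quantiles than factors. We construct an estimator that attains the random effects bound without knowing or estimating the number of factors, and its clustered standard errors remain valid when there is no factor structure. In a homoskedastic version of the Monte Carlo design of Melly and Pons (2025), it almost halves the asymptotic variance at the first decile.

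## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates move the distribution of an outcome, and panel data let it control for unobserved group effects. A researcher who assumes that these effects are uncorrelated with the covariates expects a gain in precision, because variation between groups becomes usable. In linear models, the gain disappears as the number $n$ of observations per group grows (Maddala, 1971; Ahn and Moon, 2014). Melly and Pons (2025, hereafter MP) find the same in a quantile model whose group effect is an unrestricted function $\alpha_j(\tau)$. If $\operatorname{Var}(\alpha_j(\tau))$ is bounded away from zero, their efficient GMM random effects estimator has the limit distribution of their fixed effects estimator.

We ask whether the random effects assumption is really worthless to first order. MP estimate one quantile at a time. At a single quantile, the between variation is contaminated by a group effect of order one, which swamps the sampling error of order $n^{-1/2}$. Across quantiles, the two errors look different. Sampling error behaves like a Brownian bridge in $\tau$, whereas group effects are smooth and often of low dimension. A contrast of quantiles that removes the group effects gives a between-group moment as precise as the within-group moments.

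Our first contribution is to derive the efficiency bounds of the two models. The relevant measure of heterogeneity turns out to be the smallest eigenvalue of the covariance matrix of $(\alpha_j(\tau_1),\dots,\alpha_j(\tau_T))$. When the model holds on an interval, we settle two leading cases. If the group effects span the whole function space, the random effects assumption brings no first-order gain. If they span a finite-dimensional space, then under a rank condition it brings a strict gain at every interior quantile. This gain is over all regular fixed effects estimators, including those that use every quantile.

Our second contribution is an estimator that attains the bound on any finite set of quantiles. It uses no identifying restriction beyond those of MP and involves no pretest. MP allow moments to converge at different rates when the fast and slow moments are given coordinates. Here the fast directions are unknown and may change with the sample size. We show that a regression on group-level influence values finds them accurately enough for inference that is uniform in the covariance matrix of the group effects.

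The closest earlier ideas are those of Koenker (2004) and Canay (2011), who share information across quantiles by imposing that group effects are location shifts. Machado and Santos Silva (2019) impose a location-scale form. We exploit such structure when it is present and do not rely on it. Algebraically, our second stage is a system of error components regressions, as in Avery (1977). In cross sections, efficient weighting of quantile regression is due to Newey and Powell (1990), and Chen, Lin, Wang and Ying (2017) and Firpo et al. (2022) combine several quantiles. Our weighted first stage borrows from this work. Hahn and Kuersteiner (2002) give a convolution theorem for long linear panels.

Fixed effects quantile estimators are analyzed by Kato, Galvao and Montes-Rojas (2012), Galvao and Wang (2015), and Galvao, Gu and Volgushev (2020). Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) derive and remove the incidental parameter bias of the fixed effects estimator. They allow many more groups than we do, but their corrections are aimed at centering and do not use between variation. Van Dijcke and Wüthrich (2026) link quantiles in grouped data by a monotone projection, which leaves the limit distribution unchanged. The random effects model of Galvao and Poirier (2019) has a different estimand. To our knowledge, the bounds below and the failure of the equivalence are new.

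Section 2 presents the model and the estimator, and Section 3 the asymptotic theory. Section 4 compares random and fixed effects, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model and Estimator

### 2.1 Quantile Model

We observe an outcome $y_{ij}$ and $K$ covariates $x_{ij}$ for individuals $i=1,\dots,n$ in groups $j=1,\dots,m$. Each group has an unobserved type $v_j$ of arbitrary dimension. Let $\mathcal T\subset(0,1)$ be a finite set or a compact interval. In the *fixed effects model*, the conditional quantile function is
$$Q(\tau\mid x_{ij},v_j)=x_{ij}'\beta(\tau)+\alpha_j(\tau),\qquad \tau\in\mathcal T, \tag{1}$$
where $\alpha_j(\tau)=\alpha(\tau,v_j)$ absorbs the intercept. The *random effects model* adds
$$\operatorname{Cov}(x_{ij},\alpha_j(\tau))=0,\qquad \tau\in\mathcal T. \tag{2}$$
These are the models of MP without group-level regressors.

**Notation.** A grid is a finite set $\mathcal G=\{\tau_1<\dots<\tau_T\}\subset\mathcal T$. On a grid, we stack the slopes in $\beta\in\mathbb R^{TK}$ and the effects in $\alpha_j\in\mathbb R^T$, and put $X_{ij}=I_T\otimes x_{ij}'$. Let $\mu_j=E[x_{ij}\mid v_j]$, $\tilde\mu_j=\mu_j-E\mu_j$ and $\tilde\alpha_j=\alpha_j-E\alpha_j$.

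Let $f(\tau\mid x,v)$ be the conditional density at $Q(\tau\mid x,v)$, stacked in $f_{ij}\in\mathbb R^T$. Let $\Lambda$ have entries $\min(\tau_k,\tau_l)-\tau_k\tau_l$, and define
$$W_{ij}=\operatorname{diag}(f_{ij})\Lambda^{-1}\operatorname{diag}(f_{ij}),\qquad \bar W_j=E[W_{ij}\mid v_j],\qquad \Gamma_j=\bar W_j^{-1}E[W_{ij}X_{ij}\mid v_j].$$
The bounds depend on four $TK\times TK$ matrices:
$$H=E[(X_{ij}-\Gamma_j)'W_{ij}(X_{ij}-\Gamma_j)],\qquad M=E[\Gamma_j\otimes\tilde\mu_j],$$
$$S=E[\bar W_j^{-1}\otimes\tilde\mu_j\tilde\mu_j'],\qquad \Sigma=\operatorname{Var}(\tilde\alpha_j\otimes\tilde\mu_j).$$
Here $H$ is the within information and $M$ is the Jacobian of the between moments. The matrices $S/n$ and $\Sigma$ are the parts of the variance of those moments due to sampling and to group effects.

### 2.2 Joint Random Effects Estimator

The first stage produces outcomes $Y_{ij}\in\mathbb R^T$ and weights $\hat W_{ij}$. We consider two versions.

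In the *unweighted version*, $Y_{ij}$ stacks the fitted values of the group-by-group quantile regressions of $y_{ij}$ on $(1,x_{ij}')'$, as in MP, and $\hat W_{ij}=I_T$.

In the *weighted version*, we set aside two subsamples of size $n_0$ in each group. Quantile regressions on the first give predictions $\check q_{ij}(\tau_k)$. The second gives density estimates $\hat f_{ij}$, clipped to a fixed compact subinterval of $(0,\infty)$ that contains the true values. For the remaining individuals,
$$Y_{ij,k}=\check q_{ij}(\tau_k)+\frac{\tau_k-1\{y_{ij}\le \check q_{ij}(\tau_k)\}}{\hat f_{ij,k}},\qquad \hat W_{ij}=\operatorname{diag}(\hat f_{ij})\Lambda^{-1}\operatorname{diag}(\hat f_{ij}).$$

The second stage is the same for both versions. Let $\mathbb E_j$ average over the individuals of group $j$ for whom $Y_{ij}$ is defined. Put
$$\hat\Gamma_j=(\mathbb E_j\hat W)^{-1}\mathbb E_j[\hat WX],\qquad \dot X_{ij}=X_{ij}-\hat\Gamma_j,\qquad \hat H=\frac1m\sum_j\mathbb E_j[\dot X'\hat W\dot X].$$
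The within estimates are
$$\hat\beta_{FE}=\hat H^{-1}\frac1m\sum_j\mathbb E_j[\dot X'\hat WY],\qquad \hat\alpha_j=(\mathbb E_j\hat W)^{-1}\mathbb E_j[\hat W(Y-X\hat\beta_{FE})].$$
Let $d_j=\bar x_j-\bar x$ be the group mean of the covariates minus their overall mean. Let $\hat M=m^{-1}\sum_j\hat\Gamma_j\otimes d_j$ and $\bar\alpha=m^{-1}\sum_j\hat\alpha_j$. The estimated influence values of the slopes and of the between moments are
$$\hat p_j=\sqrt n\,\hat H^{-1}\mathbb E_j[\dot X'\hat W(Y-X\hat\beta_{FE})],\qquad \hat g_j=\sqrt n\,(\hat\alpha_j-\bar\alpha)\otimes d_j-\hat M\hat p_j .$$
Regress $\hat p_j$ on $\hat g_j$ across groups, without an intercept. Call the coefficient matrix $\hat\Pi$ and the average outer product of the residuals $\hat V$. Our estimator is
$$\hat\beta_{RE}=\hat\beta_{FE}-\frac{\hat\Pi}{m\sqrt n}\sum_{j=1}^m\hat g_j ,$$
and its estimated variance is $\hat V/(mn)$.

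**Remark 1 (Relation to MP).** The last step is efficient linear GMM written in terms of control variates. In the unweighted version, $\hat\beta_{FE}$ is the fixed effects estimator of MP. With $T=1$, $\hat\beta_{RE}$ is their GMM random effects estimator, up to the choice of residuals in the weighting matrix. Further quantiles add control variates, so they cannot increase the asymptotic variance.

## 3 Asymptotic Theory

### 3.1 Assumptions

The distribution $P_n$ of types and observations may change with the sample size, but the grid and the constants below do not. Results that hold along every such sequence hold uniformly.

**Assumption 1 (Sampling).** Groups are i.i.d. Given $v_j$, the pairs $(x_{ij},y_{ij})$ are i.i.d. across $i$.

**Assumption 2 (Covariates).** $\|x_{ij}\|\le C$, $\operatorname{Var}(x_{ij}\mid v_j)\ge I/C$ and $\operatorname{Var}(\mu_j)\ge I/C$.

**Assumption 3 (Conditional distribution).** Uniformly in $(x,v)$, the conditional density of $y_{ij}$ is bounded and has a bounded Lipschitz derivative, and $f(u\mid x,v)$ is bounded away from zero for $u$ in each compact subset of $(0,1)$.

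**Assumption 4 (Group effects).** The group effects have finite fourth moments. For each grid there is a constant $C$ such that, for all $T\times K$ matrices $L$,
$$\big(E\|L'\tilde\alpha_j\|^4\big)^{1/4}\le C\Big\{\big(E(\tilde\alpha_j'L\tilde\mu_j)^2\big)^{1/2}+\|L\|/\sqrt n\Big\}.$$

**Assumption 5 (Growth rate).** $m\to\infty$ and $m(\log n)^2/n\to0$.

Assumption 2 requires variation within and between groups. Assumption 3 is somewhat stronger than the density conditions of MP, and Assumption 5 is their condition for $\sqrt{mn}$-consistent coefficients.

Assumption 4 limits kurtosis and places no restriction on the rank or the eigenvalues of $\operatorname{Var}(\alpha_j)$. It holds if $\alpha_j$ is independent of $\mu_j$ and its linear combinations have bounded kurtosis. It also holds for any fixed distribution with fourth moments and $E[\tilde\mu_j\tilde\mu_j'\mid\alpha_j]$ positive definite, because the two moments in the display then define seminorms of $L$ with the same null space.

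For the weighted version, we choose $n_0=o(n)$ with $n_0\ge n/\log n$ and $m(\log n)^2/n_0\to0$, which Assumption 5 permits. We also require
$$\frac1m\sum_j\mathbb E_j\|\hat f_{ij}-f_{ij}\|^2=o_p(n_0/n). \tag{3}$$
If $\mathcal T$ is an interval, $1/f$ can be estimated by a difference quotient of fitted quantiles (Hendricks and Koenker, 1992). With spacing $n_0^{-1/4}$, expansion (A.1) below makes the left side of (3) $O_p(n_0^{-1/2})$, so (3) holds.

### 3.2 Adaptive Estimation and Inference

**Theorem 1 (Adaptive asymptotic distribution).** *Let (1), (2) and Assumptions 1–5 hold. For both versions,*
$$\hat V^{-1/2}\sqrt{mn}\,(\hat\beta_{RE}-\beta)\ \xrightarrow{d}\ N(0,I_{TK}).$$
*For the weighted version, $\hat\beta_{FE}$ has asymptotic variance $H^{-1}/(mn)$, and $\hat V=V_n+o_p(1)$, where*
$$V_n=\big[H+M'(S+n\Sigma)^{-1}M\big]^{-1}. \tag{4}$$

MP distinguish strong, weak and no heterogeneity. Theorem 1 allows all three at once, in different and unknown directions of $\mathbb R^T$. Its unweighted version needs no density estimate and no tuning beyond the choice of grid.

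### 3.3 Efficiency Bounds

A *local alternative* to $P_n$ is a contiguous sequence that satisfies (1) and Assumptions 1–4, possibly with other constants, and whose function $f$ differs from that of $P_n$ by $O((mn)^{-1/2})$ uniformly.

An estimator of $\eta'\beta$ is *regular in the fixed effects model* if its error, multiplied by $\sqrt{mn}$, has the same limit law under all local alternatives. It is *regular in the random effects model* if this holds for the local alternatives that satisfy (2).

**Theorem 2 (Efficiency bounds).** *Let $\mathcal T=\mathcal G$ be finite, and let (1), (2) and Assumptions 1–5 hold. Suppose that $H$ and $V_n$ converge, and fix $\eta\in\mathbb R^{TK}$. The limit law of a regular estimator of $\eta'\beta$ has variance at least*

*(i) $\lim\eta'H^{-1}\eta$ in the fixed effects model;*

*(ii) $\lim\eta'V_n\eta$ in the random effects model.*

The weighted $\hat\beta_{RE}$ attains bound (ii). It is regular because Theorem 1 applies to each local alternative satisfying (2), while contiguity preserves (3) and the probability limit of $\hat V$.

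**Remark 2 (Role of the orthogonality condition).** One could try to obtain a gain in the fixed effects model by estimating the rank of the group effects and imposing it. By part (i), any such estimator that beats $H^{-1}$ is irregular. A perturbation of the group effects of order $(mn)^{-1/2}$, correlated with the covariates, cannot be reliably detected but changes its limit law. Condition (2) excludes this perturbation.

## 4 Comparison of Random Effects and Fixed Effects

### 4.1 Finitely Many Quantiles

**Theorem 3 (Equivalence).** *Under the conditions of Theorem 1, suppose that $M^{-1}$ is bounded. Let $\sigma_1^2\ge\dots\ge\sigma_T^2$ be the eigenvalues of $\operatorname{Var}(\alpha_j)$. Up to factors bounded away from zero and infinity, the eigenvalues of $H^{-1}-V_n$ are*
$$\frac1{1+n\sigma_1^2},\ \dots,\ \frac1{1+n\sigma_T^2},$$
*each repeated $K$ times. In particular, $H^{-1}-V_n\to0$ if and only if $n\sigma_T^2\to\infty$.*

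The condition on $M$ says that the between moments are relevant. It holds whenever $f$ does not depend on $x$, since then $M=I_T\otimes\operatorname{Var}(\mu_j)$. For $T=1$, the theorem returns the sequence $1/(1+n\operatorname{Var}(\alpha_j(\tau)))$ that governs the analysis in MP. If the group effects have $r<T$ factors, at least $K(T-r)$ eigenvalues do not vanish, however large the effects are.

### 4.2 Location Shifts

Suppose that $f(\tau\mid x,v)=f(\tau)$, and that each group effect is a location shift with variance $\sigma^2$, independent of $\mu_j$. The researcher does not know this. Put $S_w=E\operatorname{Var}(x_{ij}\mid v_j)$, $S_b=\operatorname{Var}(\mu_j)$, $\Omega=W_{ij}^{-1}$ and $\iota=\mathbf 1'\Omega^{-1}\mathbf 1$. Then (4) becomes
$$V_n^{-1}=\Omega^{-1}\otimes S_w+(\Omega+n\sigma^2\mathbf 1\mathbf 1')^{-1}\otimes S_b .$$
Inverting separately on the span of $\Omega^{-1/2}\mathbf 1$ and on its orthogonal complement gives the bound for $\beta(\tau)$:
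$$\frac1\iota\Big(S_w+\frac{S_b}{1+n\sigma^2\iota}\Big)^{-1}+\Big(\frac{\tau(1-\tau)}{f(\tau)^2}-\frac1\iota\Big)(S_w+S_b)^{-1}. \tag{5}$$
As $n$ grows, only the common level of the slope function is confined to within variation. Its shape is estimated from the total variation. The two versions have the same influence values in this case, so the unweighted one is already efficient.

The panel simulations of MP have $S_w=1/4$, $S_b=1$, $\sigma^2=1$, normal errors and the grid $\{0.1,0.5,0.9\}$. Table 1 evaluates (5) at these values, omitting their mild heteroskedasticity.

**Table 1: Asymptotic variance multiplied by $mn$**

| Quantile | $n$ | Fixed effects | Random effects, one quantile | Random effects, three quantiles |
|---|---|---|---|---|
| 0.1 or 0.9 | 25 | 11.69 | 8.24 | 5.34 |
| | 200 | 11.69 | 11.05 | 5.93 |
| | $\infty$ | 11.69 | 11.69 | 6.03 |
| 0.5 | 25 | 6.28 | 5.08 | 4.26 |
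| | 200 | 6.28 | 6.09 | 4.85 |
| | $\infty$ | 6.28 | 6.28 | 4.95 |

*Note: The entries are computed from (5) and are not simulation results.*

For $m=n=200$ and $\tau=0.1$, the first two variance columns both imply a standard deviation of 0.017, which is what MP report. The last column implies 0.012.

### 4.3 An Interval of Quantiles

Now let $\mathcal T$ be an interval. Fix one distribution that satisfies the conditions of Theorem 1, with $E[\tilde\mu_j\tilde\mu_j'\mid\alpha_j]$ positive definite. The target is $\eta'\beta(\tau)$, where $\tau$ is interior to $\mathcal T$ and $0\ne\eta\in\mathbb R^K$.

For a grid containing $\tau$, let $v_{FE}(\mathcal G)$ and $v_n(\mathcal G)$ be the variances for this target implied by $H^{-1}$ and $V_n$. By Theorem 1, our estimators come arbitrarily close to
$$v_{FE}=\inf_{\mathcal G}v_{FE}(\mathcal G),\qquad v_{RE}=\inf_{\mathcal G}\lim_{n\to\infty}v_n(\mathcal G).$$
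Let $\mathbb H$ be the Sobolev space of functions on $\mathcal T$ with a square integrable derivative. Let $\mathcal A$ be its smallest closed subspace that contains $\tilde\alpha_j(\cdot)$ almost surely. The relevance condition now involves only the target quantile:
$$\operatorname{Cov}(\mu_j,\mu_j^f)\text{ is nonsingular},\qquad \mu_j^f=\frac{E[f(\tau\mid x_{ij},v_j)^2x_{ij}\mid v_j]}{E[f(\tau\mid x_{ij},v_j)^2\mid v_j]} . \tag{6}$$
It holds automatically if $f$ does not depend on $x$.

**Proposition 1 (Size of the gain).** *Under (6), each of the following holds for some $\kappa>0$, all small $\Delta>0$ and all $n$.*

*(i) Let $s\ge2$, and let the derivative of order $s-1$ of $\alpha_j(\cdot)$ be Lipschitz, uniformly in $v_j$. Every grid that contains $\tau+k\Delta$ for all integers $|k|\le s-1$ satisfies*
$$v_{FE}(\mathcal G)-v_n(\mathcal G)\ge\frac{\kappa\Delta}{1+n\Delta^{2s-1}} .$$

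*(ii) If $\mathcal A$ is finite-dimensional, there is a fixed finite set of quantiles such that every grid containing this set, $\tau$ and $\tau\pm\Delta$ satisfies $v_{FE}(\mathcal G)-v_n(\mathcal G)\ge\kappa\Delta$.*

The reason is that the least favorable direction of the fixed effects model has a kink at $\tau$, which smooth group effects cannot easily imitate.

Taking $\Delta=n^{-1/(2s-1)}$ in (i) gives a gain of at least that order. Assumption 3 implies the case $s=3$, and hence the order $n^{-1/5}$, against $n^{-1}$ for a single quantile under strong heterogeneity. This rate is a statement about formula (4) only, since Theorem 1 keeps the grid fixed.

**Theorem 4 (Bounds on an interval).** *In the setting of this subsection:*

*(i) An estimator that is regular in the fixed effects model has asymptotic variance at least $v_{FE}$.*

*(ii) If $\mathcal A=\mathbb H$, the same bound applies in the random effects model.*

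*(iii) If $\mathcal A$ is finite-dimensional, the bound in the random effects model is $v_{RE}$. Under (6), $v_{RE}<v_{FE}$.*

### 4.4 Nonlinear Group Effects

Even a scalar $v_j$ can generate $\mathcal A=\mathbb H$ if it enters nonlinearly. Condition (2) then has no first-order value, but independence does. For a function $\Phi:\mathbb R^T\to\mathbb R^r$, replace $\hat\alpha_j$ by $\Phi(\hat\alpha_j)$ in $\hat g_j$ and $\bar\alpha$, and replace $\hat\Gamma_j$ by $\nabla\Phi(\hat\alpha_j)\hat\Gamma_j$ in $\hat M$.

**Proposition 2 (Independent group effects).** *Let (1) and Assumptions 1–3 and 5 hold, and let $\alpha_j$ be independent of $\mu_j$.*

*(i) Suppose that $\Phi$ has bounded first and second derivatives, that $E[\nabla\Phi(\alpha_j)\nabla\Phi(\alpha_j)']\ge I/C$, and that $\Phi(\alpha_j)$ satisfies Assumption 4. The modified estimator obeys the normal limit in Theorem 1, and its asymptotic variance is at most that of $\hat\beta_{FE}$.*

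*(ii) In the setting of Section 4.3, suppose that (6) holds and*
$$\alpha_j(u)=\chi\big(u,\alpha_j(u_1),\dots,\alpha_j(u_d)\big),\qquad u\in\mathcal T,$$
*where $\chi$ has bounded derivatives of orders one to three. Then some grid and some $\Phi$ as in (i) give the weighted estimator an asymptotic variance strictly below $v_{FE}$.*

The function $\Phi$ in (ii) is built from $\chi$. By (i), a wrong working model for $\chi$ costs the gain but not validity.

## 5 Conclusion

In a quantile model with large groups, the value of the random effects assumption depends on how many directions the group effects occupy across quantiles. When they leave some direction nearly empty, between variation matters to first order, and a regression on influence values recovers the gain.

Several questions remain. We keep the growth condition of MP and independence within groups, so combining our estimator with bias correction is left open. For an interval of quantiles, we do not determine the attainable variance when $\mathcal A$ is an infinite-dimensional proper subspace of $\mathbb H$. We also do not learn the function $\chi$ of Proposition 2 from the data.

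## A Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Lemma 1: First-stage expansions

We use one published result on quantile regression: Lemma 3 of Galvao, Gu and Volgushev (2020), in the form quoted in the proof of Lemma 2 of MP. It builds on Volgushev, Chao and Cheng (2019).

Let $x^+=(1,x')'$, $\theta_j(\tau)=(\alpha_j(\tau),\beta(\tau)')'$ and $\psi_{ij}(\tau)=\tau-1\{y_{ij}\le Q(\tau\mid x_{ij},v_j)\}$. Under (1) and Assumptions 1–3 and 5, conditionally on the types,
$$\hat\theta_j(\tau)-\theta_j(\tau)=E[f(\tau\mid x,v_j)x^+x^{+\prime}\mid v_j]^{-1}\frac1n\sum_ix^+_{ij}\psi_{ij}(\tau)+R_{1j}(\tau)+R_{2j}(\tau). \tag{A.1}$$
The term $R_{1j}$ depends only on group $j$. Uniformly in $j$ and $\tau$, it has mean $O(\log n/n)$ and variance $O((\log n/n)^{3/2})$. Moreover, $\sup_{j,\tau}\|R_{2j}(\tau)\|=O_p(\log n/n)$. These bounds depend only on the constants in the assumptions.

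Call an array $r_j$ *negligible* if $m^{-1}\sum_j\|r_j\|^2=o_p(1/n)$ and $m^{-1}\sum_jb(v_j)r_j=o_p((mn)^{-1/2})$ for every uniformly bounded sequence of functions $b$. Either of the following suffices.

- **(N1)** $m^{-1}\sum_j\|r_j\|=o_p((mn)^{-1/2})$.
- **(N2)** Given a $\sigma$-field containing the types, the $r_j$ are independent and centered, with average variance $o_p(1/n)$.

For (N1), use $\sum\|r_j\|^2\le(\sum\|r_j\|)^2$. For (N2), use Markov's inequality conditionally. By Assumption 5, an average norm of order $O_p(\log n/n)$ satisfies (N1).

Let $e_{ij}=Y_{ij}-X_{ij}\beta-\alpha_j$, $s_j=\mathbb E_j[\dot X'\hat We]$ and $z_j=(\mathbb E_j\hat W)^{-1}\mathbb E_j[\hat We]$.

**Lemma 1.** *For both versions, $(s_j,z_j)$ differs by a negligible array from a function $(s_j^\circ,z_j^\circ)$ of the type and data of group $j$. Given $v_j$, the vector $\sqrt n(s_j^\circ,z_j^\circ)$ is centered, has bounded fourth moments, and has variance at least $cI$. Also, $\hat H=H_*+o_p(1)$ and $\hat M=M_*+o_p(1)$ for bounded nonrandom matrices with $H_*\ge cI$.*

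*In the weighted version, $H_*=H$, $M_*=M$, $\operatorname{Var}(\sqrt ns_j^\circ)=H$, $\operatorname{Var}(\sqrt nz_j^\circ\mid v_j)=\bar W_j^{-1}$ and $\operatorname{Cov}(s_j^\circ,z_j^\circ\mid v_j)=0$.*

*Proof. Unweighted version.* Here $(s_j,z_j)=\hat P_j(\hat\theta_j-\theta_j)$. At each quantile, $\hat P_j$ maps an intercept $a$ and a slope $b$ to $(\hat S_jb,\ a+\bar x_j'b)$, where $\hat S_j$ is the sample variance of the covariates in group $j$.

The population version $P_j$ is bounded and has a bounded inverse. By Cauchy–Schwarz, $(\hat P_j-P_j)(\hat\theta_j-\theta_j)$ has average norm $O_p(1/n)$. The terms $R_{2j}$ and $E[R_{1j}\mid v_j]$ satisfy (N1), and the centered part of $R_{1j}$ satisfies (N2). What remains is a bounded and boundedly invertible transformation of $n^{-1}\sum_i\psi_{ij}\otimes x_{ij}^+$. This average of bounded terms has conditional variance $\Lambda\otimes E[x^+x^{+\prime}\mid v_j]/n$, which gives the moment claims.

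*Weighted version.* Write $(s_j,z_j)=\mathbb E_j[\hat B_{ij}e_{ij}]$, where $\hat B_{ij}$ stacks $\dot X_{ij}'\hat W_{ij}$ and $(\mathbb E_j\hat W)^{-1}\hat W_{ij}$. Clipping makes $\hat B_{ij}$ bounded and Lipschitz in $\hat W_{ij}$, $\mathbb E_j\hat W$ and $\mathbb E_j[\hat WX]$. By (3), it converges in average squared norm to $B_{ij}$, which stacks $(X_{ij}-\Gamma_j)'W_{ij}$ and $\bar W_j^{-1}W_{ij}$.

Let $\epsilon_{ij}=\operatorname{diag}(f_{ij})^{-1}\psi_{ij}$, whose conditional variance is $W_{ij}^{-1}$, and let $q_{ij}=X_{ij}\beta+\alpha_j$. Condition on the types, both auxiliary subsamples and all covariates. The variables $\hat B_{ij}e_{ij}-B_{ij}\epsilon_{ij}$ are then independent, with variances at most
$$C\big(\|\hat B_{ij}-B_{ij}\|^2+\|\hat f_{ij}-f_{ij}\|^2+\|\check q_{ij}-q_{ij}\|\big).$$
The average of this bound is $o_p(1)$, so their centered group means satisfy (N2).

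By Taylor's formula, the conditional mean of $e_{ij,k}$ is
$$(1-f_{ij,k}/\hat f_{ij,k})(\check q_{ij,k}-q_{ij,k})+O(|\check q_{ij,k}-q_{ij,k}|^2).$$
By (A.1) with $n_0$ observations, the quadratic term averages to $O_p(1/n_0)$ and satisfies (N1). The linear term contributes $D_j(\check\theta_j-\theta_j)$, where $\check\theta_j$ is the estimate from the first subsample and $m^{-1}\sum\|D_j\|^2=o_p(n_0/n)$.

Given the types, the $D_j$ are independent of the first subsamples. By (A.1), $\check\theta_j-\theta_j$ is a centered term of variance $O(1/n_0)$ plus a term that is uniformly $O_p(\log n/n_0)$. The first contribution satisfies (N2). The second has average norm $o_p(\log n/\sqrt{nn_0})$ and satisfies (N1).

We may therefore take $(s_j^\circ,z_j^\circ)=(1-2n_0/n)^{1/2}\,\mathbb E_j[B_{ij}\epsilon_{ij}]$, since the scalar factor makes a negligible difference. The variance formulas follow from $E[(X_{ij}-\Gamma_j)'W_{ij}\mid v_j]=0$. The lower bound follows from $W_{ij}\ge cI$ and Assumption 2.

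In both versions, the claims on $\hat H$ and $\hat M$ follow from the mean square convergence of the bounded group-level matrices and Chebyshev's inequality. ∎

### A.2 Proof of Theorem 1: Adaptive asymptotic distribution

The normal equations give
$$\hat\beta_{FE}-\beta=\hat H^{-1}\frac1m\sum_js_j,\qquad \hat\alpha_j=\alpha_j+z_j-\hat\Gamma_j(\hat\beta_{FE}-\beta). \tag{A.2}$$
Define
$$p_j=\sqrt nH_*^{-1}s_j^\circ,\qquad g_j=\sqrt n(\tilde\alpha_j+z_j^\circ)\otimes\tilde\mu_j-M_*p_j,$$
and let $\Psi=\operatorname{Var}(g_j)$ and $\Pi=\operatorname{Cov}(p_j,g_j)\Psi^{-1}$. By (2), $Eg_j=0$. Lemma 1 yields
$$\sqrt{mn}(\hat\beta_{FE}-\beta)=\frac1{\sqrt m}\sum_jp_j+o_p(1),\qquad \frac1m\sum_j\|\hat p_j-p_j\|^2=o_p(1). \tag{A.3}$$

*Step 1: Normalization.* Identify $\lambda\in\mathbb R^{TK}$ with the matrix $L$ such that $\lambda'(a\otimes d)=a'Ld$. The part of $\eta'p_j-\lambda'g_j$ that is centered given $v_j$ equals
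$$(\eta+M_*'\lambda)'p_j-\sqrt n\,z_j^{\circ\prime}L\tilde\mu_j .$$
By Lemma 1 and Assumption 2, its variance is at least $c(\|\eta+M_*'\lambda\|^2+\|\lambda\|^2)$. Hence $\Psi\ge n\Sigma+cI$ and $\operatorname{Var}(p_j-\Pi g_j)\ge cI$.

Let $A_j=\sqrt n\,\Psi^{-1/2}(\tilde\alpha_j\otimes I_K)$, which has mean zero. Applying Assumption 4 to each row of $\Psi^{-1/2}$ gives $E\|A_j\|^4\le C$. Thus $p_j$ and $\Psi^{-1/2}g_j$ have bounded fourth moments, whatever the eigenvalues of $\Sigma$.

*Step 2: Between moments.* Since $\sum_jd_j=0$ and $\sum_j\hat p_j=0$,
$$\frac1{\sqrt m}\sum_j\hat g_j=\sqrt{\frac nm}\sum_j(\tilde\alpha_j+z_j)\otimes d_j-\hat M\sqrt{mn}(\hat\beta_{FE}-\beta).$$
We replace $d_j$ by $\tilde\mu_j$, using $d_j-\tilde\mu_j=(\bar x_j-\mu_j)-(\bar x-E\mu_j)$. After multiplication by $\Psi^{-1/2}$, the error in the $\tilde\alpha_j$ term is
$$m^{-1/2}\sum_jA_j(d_j-\tilde\mu_j)=O_p(n^{-1/2}+m^{-1/2}),$$
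because $\bar x_j-\mu_j$ is centered given $v_j$ and $EA_j=0$. The error in the $z_j$ term is $O_p(\sqrt{m/n}+m^{-1/2})$, by Cauchy–Schwarz and Lemma 1. Replacing $z_j$ by $z_j^\circ$ and using (A.3), we obtain
$$\frac1{\sqrt m}\sum_j\Psi^{-1/2}(\hat g_j-g_j)=o_p(1). \tag{A.4}$$

By (A.2), uniformly in $j$,
$$\hat\alpha_j-\bar\alpha=\tilde\alpha_j-m^{-1}\textstyle\sum_l\tilde\alpha_l+z_j+O_p((mn)^{-1/2}).$$
Also, $m^{-1}\sum_lA_l=o_p(1)$, and $\max_j\|d_j-\tilde\mu_j\|=o_p(1)$ because $m/n\to0$. With Lemma 1 and (A.3), these facts give
$$\frac1m\sum_j\|\Psi^{-1/2}(\hat g_j-g_j)\|^2=o_p(1). \tag{A.5}$$

*Step 3: Conclusion.* By (A.3), (A.5) and Step 1, the sample second moments of $(\hat p_j,\Psi^{-1/2}\hat g_j)$ are within $o_p(1)$ of the population moments of $(p_j,\Psi^{-1/2}g_j)$. Therefore $\hat\Pi\Psi^{1/2}=\Pi\Psi^{1/2}+o_p(1)$, where $\Pi\Psi^{1/2}$ is bounded, and $\hat V=\operatorname{Var}(p_j-\Pi g_j)+o_p(1)$. By (A.4),
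$$\sqrt{mn}(\hat\beta_{RE}-\beta)=\frac1{\sqrt m}\sum_j(p_j-\Pi g_j)+o_p(1),$$
and Lyapunov's theorem gives the normal limit.

In the weighted version, $\operatorname{Var}(p_j)=H^{-1}$, $\operatorname{Cov}(p_j,g_j)=-H^{-1}M'$ and $\Psi=S+n\Sigma+MH^{-1}M'$. The Woodbury identity gives
$$\operatorname{Var}(p_j-\Pi g_j)=H^{-1}-H^{-1}M'\Psi^{-1}MH^{-1}=V_n. \tag{A.6}$$
∎

### A.3 Lemma 2: Local perturbations

For a function $\phi$ on $\mathcal T$, let $\|\phi\|_{\mathcal T}^2$ be the minimum of $\int_0^1(\phi')^2$ over extensions that vanish at 0 and 1. Linear interpolation attains the minimum. On a grid, the value is the quadratic form of $\Lambda^{-1}$.

For a direction $h$ of the slopes and a direction $a(v)$ of the group effects, put
$$\mathcal I_{\mathcal T}(h,a)=E\big\|f(\cdot\mid x,v)\{x'h+a(v)\}\big\|_{\mathcal T}^2 .$$
On a grid,
$$\mathcal I_{\mathcal G}(h,a)=h'Hh+E[(a+\Gamma_jh)'\bar W_j(a+\Gamma_jh)]. \tag{A.7}$$

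The *smooth norm* of a function is the sum of the supremum norms of the function and its first two derivatives, plus the Lipschitz constant of the second derivative. On a finite set it is the supremum norm. If $\mathcal T$ is an interval, Assumptions 2 and 3 bound the derivative terms in the smooth norms of $\beta$ and $\alpha_j$.

**Lemma 2.** *Let $h$ and $a(v)$ be bounded in smooth norm, and let $\gamma(v)$ be centered with bounded fourth moment. They may depend on $n$. For each $t\in\mathbb R$, let $a_t=ta+o(1)$ uniformly in smooth norm. Let $G_t(v)$ be centered, with $\sup|G_t|\to0$ and $E(\sqrt mG_t-t\gamma)^2\to0$.*

*For every $\delta>0$ there are local alternatives $P_{n,t}$ under which the type has density $1+G_t$ relative to $P_n$, the slopes are $\beta+th/\sqrt{mn}$, and the group effects are $\alpha+a_t/\sqrt{mn}$. They satisfy*
$$\log\frac{dP_{n,t}}{dP_n}=tZ_n-\frac{t^2}2I_n+o_p(1),\qquad 0\le I_n-\mathcal I_{\mathcal T}(h,a)-E\gamma^2\le\delta,$$
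*and $Z_n\xrightarrow{d}N(0,I)$ along any subsequence with $I_n\to I$.*

*Proof. Extension.* Let $\phi=x'h+a$. Extend $f\phi$ linearly across the gaps of $\mathcal T$ and linearly to zero at $\rho$ and $1-\rho$, set it to zero beyond these points, and divide by $f$. For small $\rho$, the result $\phi^*$ satisfies $\int((f\phi^*)')^2\le\|f\phi\|_{\mathcal T}^2+\delta/2$. As $(x,v,n)$ vary, the functions $\phi^*$ have uniformly bounded, piecewise Lipschitz derivatives with fixed breakpoints. They are therefore relatively compact in the Sobolev norm.

Let $\mathcal E$ be a fixed linear extension operator, bounded for the smooth norm, whose extensions are supported in $(\rho,1-\rho)$. The function $\phi^*-\mathcal E\phi$ vanishes on $\mathcal T$ and outside $(\rho,1-\rho)$. By compactness, it can be approximated to any given accuracy by one of finitely many infinitely differentiable functions supported in $(\rho,1-\rho)\setminus\mathcal T$. This gives an extension, still written $\phi$, that is bounded in smooth norm and satisfies $\int((f\phi)')^2\le\|f\phi\|_{\mathcal T}^2+\delta$.

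*Construction.* Put $\varepsilon=(mn)^{-1/2}$ and $\phi_t=t\phi+\mathcal E(a_t-ta)$. Keep the law of $x$ given $v$, and give $y$ the conditional quantile function $Q+\varepsilon\phi_t$. For large $n$ this function is increasing, Assumptions 1–3 hold, and $f$ changes by $O(\varepsilon)$.

To check Assumption 4, let $N_L$ denote its left side under $P_n$. Reweighting by $1+G_t$, recentering $\alpha$ and $\mu$, and adding $\varepsilon a_t$ change each side by $o(N_L+\|L\|/\sqrt n)$. The assumption thus holds with a larger constant.

*Likelihood ratio.* The new density at $Q(u)+\varepsilon\phi_t(u)$ is $1/(Q'(u)+\varepsilon\phi_t'(u))$. Let $u_{ij}$ be the conditional rank of $y_{ij}$ under $P_n$. By Assumption 3, the conditional likelihood ratio of one outcome is
$$1-\varepsilon(f\phi_t)'(u_{ij})+O(\varepsilon^2),$$
uniformly. Given $(x,v)$, the ratio has mean one and $(f\phi_t)'(u_{ij})$ has mean zero. The remainders are therefore centered, and their sum is $o_p(1)$.

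Expanding the logarithms of these ratios and of $1+G_t(v_j)$ gives the stated expansion, with
$$Z_n=\frac1{\sqrt m}\sum_j\Big\{\gamma(v_j)-\frac1{\sqrt n}\sum_i(f\phi)'(u_{ij})\Big\},\qquad I_n=E\gamma^2+E\int_0^1((f\phi)')^2 .$$
The terms in braces are i.i.d. with bounded fourth moments, which gives normality. Contiguity follows from Le Cam's first lemma. ∎

We combine Lemma 2 with the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). If an estimator of $\eta'\beta$ is regular along the $P_{n,t}$, that theorem makes its limit law the convolution of $N(0,\lim(\eta'h)^2/I_n)$ with another law. Passing to subsequences and letting $\delta\downarrow0$, its variance is at least
$$\lim\frac{(\eta'h)^2}{\mathcal I_{\mathcal T}(h,a)+E\gamma^2}. \tag{A.8}$$

### A.4 Proof of Theorem 2: Efficiency bounds

We may assume $\eta\ne0$. For (i), take $h=H^{-1}\eta$, $a=-\Gamma_jh$, $a_t=ta$ and $G_t=\gamma=0$. Then (A.7) and (A.8) give the bound.

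For (ii), let $R=S+n\Sigma$ and $U_j=\bar W_j^{-1}(I_T\otimes\tilde\mu_j')$. Take
$$h=V_n\eta,\qquad\lambda=R^{-1}Mh,\qquad a=-\Gamma_jh+U_j\lambda,\qquad\gamma=\sqrt n\,\lambda'(\tilde\alpha_j\otimes\tilde\mu_j).$$
Since $R\ge cI$, the vectors $h$, $R^{1/2}\lambda$ and $a$ are bounded. By (A.7),
$$\mathcal I_{\mathcal G}(h,a)+E\gamma^2=h'Hh+\lambda'R\lambda=\eta'V_n\eta=\eta'h,\qquad E[a\otimes\tilde\mu_j]=-n\Sigma\lambda. \tag{A.9}$$
So (A.8) equals the claimed bound. It remains to choose $a_t$ and $G_t$ so that (2) holds exactly.

Let $A=\sqrt nR^{-1/2}(\tilde\alpha_j\otimes I_K)$ and $\zeta=A\tilde\mu_j$. Both have bounded fourth moments by Assumption 4, and $\gamma=\lambda'R^{1/2}\zeta$. Let $\zeta^*$ be $\zeta1\{\|\zeta\|\le m^{1/4}\}$ minus its mean. For $b\in\mathbb R^{TK}$, consider
$$G_t=m^{-1/2}b'\zeta^*,\qquad a_t=-t\Gamma_jh+U_jR^{-1/2}b .$$
Write $\operatorname{Cov}_t$ for covariances under the reweighted law, stacked as Kronecker products. The normalized violation of (2) is
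$$\begin{aligned}F(b)&=\sqrt{mn}\,R^{-1/2}\operatorname{Cov}_t\big(\alpha+a_t/\sqrt{mn},\ \mu\big)\\&=E[\zeta\zeta^{*\prime}]b-\sqrt m\,E[G_tA]\,E[G_t\tilde\mu_j]+R^{-1/2}\operatorname{Cov}_t(a_t,\mu).\end{aligned}$$
Uniformly for bounded $b$, the first term is $R^{-1/2}n\Sigma R^{-1/2}b+o(1)$ and the second is $O(m^{-1/2})$. The third is $R^{-1/2}(SR^{-1/2}b-tMh)+o(1)$. Hence
$$F(b)=b-tR^{1/2}\lambda+o(1).$$
For large $n$, the continuous map $b\mapsto b-F(b)$ sends the closed unit ball around $tR^{1/2}\lambda$ into itself. Brouwer's theorem gives a zero $b=tR^{1/2}\lambda+o(1)$ of $F$. This choice satisfies (2) and the conditions of Lemma 2. ∎

### A.5 Proof of Theorem 3: Equivalence

Boundedness of $\tilde\mu_j$ gives $\Sigma\le C\operatorname{Var}(\alpha_j)\otimes I_K$. Assumption 4 gives $n\operatorname{Var}(\alpha_j)\otimes I_K\le C(n\Sigma+I)$. The matrix $S+MH^{-1}M'$ lies between $cI$ and $CI$. Therefore $\Psi$ lies between two positive constant multiples of $(I_T+n\operatorname{Var}(\alpha_j))\otimes I_K$.

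By (A.6), $H^{-1}-V_n=H^{-1}M'\Psi^{-1}MH^{-1}$, where $MH^{-1}$ and its inverse are bounded. The Courant–Fischer theorem completes the proof. ∎

### A.6 Proof of Proposition 1: Size of the gain

All constants in this proof are independent of the grid and of $n$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm $\|\cdot\|_{\mathcal G}$ and its inner product. For vector-valued functions, we sum over components.

*Step 1: Bounds that are uniform in the grid.* We have $|\phi(u)|\le\|\phi\|$ and $|\phi(u)-\phi(u')|\le\|\phi\||u-u'|^{1/2}$. Since $f$ and $1/f$ are bounded and Lipschitz on $\mathcal T$, multiplication by either is a bounded operator. Thus $c\Lambda^{-1}\le W_{ij}\le C\Lambda^{-1}$. Assumption 2, and the fact that $\Gamma_jk$ is a weighted mean of $X_{ij}k$, then give
$$k'Hk\ge c\|k\|^2,\qquad\|\Gamma_jk\|\le C\|k\|\qquad\text{for all }k\in\mathbb R^{TK}. \tag{A.10}$$

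Let $h$ solve $k'Hh=\eta'k(\tau)$ for all $k$, so that $h'Hh=v_{FE}(\mathcal G)$. By (A.10), $h$ and $\phi_{ij}=(X_{ij}-\Gamma_j)h$ have bounded norms.

*Step 2: The kink.* Let $\omega(u)=(1-|u-\tau|/\Delta)_+$. If the grid contains $\tau$ and $\tau\pm\Delta$, then
$$\langle\omega,\phi\rangle=D_\Delta\phi:=\{2\phi(\tau)-\phi(\tau+\Delta)-\phi(\tau-\Delta)\}/\Delta,\qquad\|\omega\|^2=2/\Delta .$$
The function $(f-f(\tau))\omega$ has a bounded Lipschitz constant and support of length $2\Delta$, so its norm is $O(\sqrt\Delta)$. Moreover, $D_\Delta f=O(\Delta)$, so $D_\Delta(f\phi_{ij})=f(\tau)D_\Delta\phi_{ij}+O(\sqrt\Delta)$. Consequently,
$$\langle f\omega,f\phi_{ij}\rangle=f(\tau)^2D_\Delta\phi_{ij}+O(\sqrt\Delta).$$
Apply the normal equations $E[W_{ij}\phi_{ij}\mid v_j]=0$ and $E[X_{ij}'W_{ij}\phi_{ij}]=Hh$ in the direction $\omega$. They become
$$E[f(\tau)^2D_\Delta\phi_{ij}\mid v_j]=O(\sqrt\Delta),\qquad E[f(\tau)^2x_{ij}D_\Delta\phi_{ij}]=\eta+O(\sqrt\Delta).$$
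The first gives $D_\Delta\Gamma_jh=\mu_j^{f\prime}D_\Delta h+O(\sqrt\Delta)$. The second then gives $D_\Delta h=J^{-1}\eta+O(\sqrt\Delta)$, where $J=E[f(\tau)^2(x_{ij}-\mu_j^f)(x_{ij}-\mu_j^f)']$ is positive definite. Hence
$$E[\tilde\mu_j\,D_\Delta\Gamma_jh]=\nu+O(\sqrt\Delta),\qquad\nu=\operatorname{Cov}(\mu_j,\mu_j^f)J^{-1}\eta\neq0. \tag{A.11}$$

*Step 3: One control variate.* Let $D$ be a linear functional that satisfies (A.11) in place of $D_\Delta$, with $|D\phi|\le C\Delta^{-1/2}\|\phi\|$. Identify $D$ with its coefficient vector, and take $\lambda=D\otimes\nu$. Then $\lambda'Mh=\nu'\nu+O(\sqrt\Delta)$. Step 1 gives $\lambda'S\lambda\le C/\Delta$ and
$$\lambda'MH^{-1}M'\lambda=\max_{k'Hk\le1}(\lambda'Mk)^2\le C/\Delta .$$
By (A.6) and Cauchy–Schwarz, for small $\Delta$,
$$v_{FE}(\mathcal G)-v_n(\mathcal G)\ge\frac{(\lambda'Mh)^2}{\lambda'\Psi\lambda}\ge\frac{c}{\Delta^{-1}+nE(D\tilde\alpha_j)^2}. \tag{A.12}$$

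For (i), take $D=\sum_{k=1}^{s-1}c_kD_{k\Delta}$, where the $c_k$ solve the Vandermonde system $\sum_kc_kk^l=1\{l=0\}$ for $l=0,\dots,s-2$. The weights sum to one, so (A.11) is preserved. Taylor's formula gives $D\tilde\alpha_j=O(\Delta^{s-1})$, and (A.12) gives the claim.

For (ii), choose quantiles $u_1,\dots,u_r$ and a basis $b_1,\dots,b_r$ of $\mathcal A$ such that $\phi=\sum_k\phi(u_k)b_k$ for all $\phi\in\mathcal A$. Finitely many realizations of $\tilde\alpha_j$ span $\mathcal A$, so the $b_k$ have bounded second derivatives and $D_\Delta b_k=O(\Delta)$. The functional
$$D\phi=D_\Delta\phi-\sum_k\phi(u_k)D_\Delta b_k$$
preserves (A.11) and annihilates $\tilde\alpha_j$. Now apply (A.12). ∎

### A.7 Proof of Theorem 4: Bounds on an interval

*Step 1: A limiting direction.* Let $v=v_{FE}$ in parts (i) and (ii), and $v=v_{RE}$ in part (iii). Take nested grids $\mathcal G_k$ with dense union, each containing $\tau$ and the endpoints of $\mathcal T$. Rescale the directions of Section A.4, taking $n$ large in (A.9) for part (iii). This gives $(h_k,a_k)$ with
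$$\mathcal I_{\mathcal G_k}(h_k,a_k)\le1,\qquad\liminf_k\eta'h_k(\tau)\ge\sqrt v .$$
In part (iii), $E[a_k\otimes\tilde\mu_j]$ lies in the range of $\Sigma$. It is therefore the restriction to $\mathcal G_k$ of an element of $\mathcal A^K$.

Interpolate linearly. By Step 1 of Section A.6, the sequence is bounded in $\mathbb H^K\times L^2(\mathbb H)$, so it has a weak limit point $(h,a)$. Point evaluation is continuous, so $\eta'h(\tau)\ge\sqrt v$. Each $\mathcal I_{\mathcal G_k}$ is weakly lower semicontinuous, and these functionals increase to $\mathcal I_{\mathcal T}$. Hence $\mathcal I_{\mathcal T}(h,a)\le1$.

In parts (ii) and (iii), we also have $E[a\tilde\mu_j]\in\mathcal A^K$. In (ii) this is trivial. In (iii), $E[a\tilde\mu_j]$ agrees on every $\mathcal G_k$ with an element of $\mathcal A^K$. Restriction to $\mathcal G_k$ is injective on $\mathcal A$ for large $k$, so this element is eventually the same, and continuity gives the claim.

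*Step 2: Lower bounds.* Approximate $h$ by a polynomial, and $a$ by a function of the type that takes finitely many polynomial values. For (i), apply Lemma 2 with $G_t=\gamma=0$, and let the approximation error tend to zero in (A.8).

For (ii) and (iii), we first show that the vectors $E[w(v_j)\tilde\alpha_j\tilde\mu_j]$, with $w$ bounded and centered, are dense in $\mathcal A^K$. Suppose that $(\ell_1,\dots,\ell_K)\in\mathcal A^K$ is orthogonal to all of them. Then $\sum_l\langle\ell_l,\tilde\alpha_j\rangle\tilde\mu_{jl}$ is constant, and it is zero by (2). Since $E[\tilde\mu_j\tilde\mu_j'\mid\alpha_j]$ is positive definite, $\langle\ell_l,\tilde\alpha_j\rangle=0$ almost surely. Thus every $\ell_l$ is zero.

We can therefore choose $w$ so that $\xi=E[(a+w\tilde\alpha_j)\tilde\mu_j]$ is arbitrarily small in $\mathbb H^K$, once the polynomial approximation is close enough. The function $\xi$ has finite smooth norm. Subtracting $\tilde\mu_j'\operatorname{Var}(\mu_j)^{-1}\xi$ from $a$ makes $\xi$ zero and changes $\mathcal I_{\mathcal T}(h,a)$ arbitrarily little.

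Take $G_t=tw/\sqrt{mn}$ and $\gamma=0$. Under the reweighted law, the covariance $\xi_t$ between $\mu_j$ and $\alpha_j+ta/\sqrt{mn}$ is $O(1/(mn))$ in smooth norm. Then
$$a_t=ta-\sqrt{mn}\,\mu_j'\operatorname{Var}_t(\mu_j)^{-1}\xi_t=ta+o(1)$$
makes (2) hold exactly. Lemma 2 and (A.8) give the lower bound $v$.

*Step 3: Strict inequality.* By (A.7), $v_{FE}(\mathcal G)=\max\{(\eta'h(\tau))^2:\mathcal I_{\mathcal G}(h,a)\le1\}$, which does not increase when the grid is enlarged. For a fixed small $\Delta$, the infimum $v_{FE}$ can thus be taken over the grids of Proposition 1(ii). It follows that $v_{RE}\le v_{FE}-\kappa\Delta$. ∎

### A.8 Proof of Proposition 2: Independent group effects

For (i), Taylor's formula and (A.2) give
$$\Phi(\hat\alpha_j)=\Phi(\alpha_j)+\nabla\Phi(\alpha_j)\{z_j-\hat\Gamma_j(\hat\beta_{FE}-\beta)\}+O(\|\hat\alpha_j-\alpha_j\|^2).$$
The remainder averages to $O_p(1/n)$ and satisfies (N1). Multiplication by the bounded function $\nabla\Phi(\alpha_j)$ of $v_j$ preserves negligibility. Evaluating $\nabla\Phi$ at $\hat\alpha_j$ changes $\hat M$ by $o_p(1)$.

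Independence gives $\operatorname{Cov}(\Phi(\alpha_j),\mu_j)=0$. It also gives $E\|\nabla\Phi(\alpha_j)'L\tilde\mu_j\|^2\ge c\|L\|^2$, which is the lower bound needed in Step 1 of Section A.2. That proof now applies with $\Phi(\alpha_j)$, $\nabla\Phi(\alpha_j)z_j^\circ$ and $\nabla\Phi(\alpha_j)\hat\Gamma_j$ in place of $\alpha_j$, $z_j^\circ$ and $\hat\Gamma_j$. The variance is that of a regression residual of $p_j$, so it is at most $\operatorname{Var}(p_j)$.

For (ii), take any grid containing $\tau$, $\tau\pm\Delta$ and $u_1,\dots,u_d$, and define
$$\Phi(\alpha)=D_\Delta\big[\alpha(\cdot)-\chi(\cdot,\alpha(u_1),\dots,\alpha(u_d))\big].$$
Then $\Phi(\alpha_j)=0$. Moreover, $\nabla\Phi(\alpha)\phi=D_\Delta\phi+O(\Delta)\|\phi\|_{\mathcal G}$, uniformly in $\alpha$ and in the grid. The conditions of (i) therefore hold for small $\Delta$.

Step 3 of Section A.6 applies with $\nabla\Phi(\alpha_j)$ in place of $D$, and the term proportional to $n$ in (A.12) is zero. The variance is thus at most $v_{FE}(\mathcal G)-c\Delta$, with $c$ independent of the grid. Refining the grid until $v_{FE}(\mathcal G)<v_{FE}+c\Delta$ completes the proof. ∎
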